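\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathds{1}}
\newcommand{\qt}{q_{\mathrm{tot}}}
\newcommand{\ox}{\overline{x}}
\newcommand{\opi}{\overline{\pi}}

\title{A Short Convergence Proof for the Coupled\\ Friedkin-Johnsen Model of Popularity Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Cocca, Frasca and Ravazzi, influencers compete for users who respond to their neighbors, to past popularity, and to content quality. We give a short, self-contained proof of its main convergence theorem: upper and lower limits reduce the problem to one scalar inequality. The proof assumes only that every user has a path to a user who does not rely entirely on neighbors, that some user is sensitive to quality, and that total quality and total initial attention are positive. These conditions are weaker than the original ones. Under them, the popularity of each influencer converges to its share of the total quality.
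\end{abstract}

\section{Introduction}
On social media, attention already won helps to win more, both because users imitate one another and because platforms recommend what is popular. Imitation is classically described by the Friedkin-Johnsen model~\cite{FJ}, and the long-run effect of recommendations along social ties was analyzed in~\cite{Bressan}. Cocca, Frasca and Ravazzi~\cite{CFR} combined both mechanisms with content quality, in a family of Friedkin-Johnsen systems coupled by a popularity index. A stochastic extension has since been studied in~\cite{RFC}.

The main result of~\cite{CFR}, its Theorem~3, establishes convergence and identifies the limit when all three effects are present. It assumes that every user has a path to an aperiodic, quality-sensitive user, and that the total quality and each user's total initial attention are at least one. Its proof, the only one we know in the literature, expands products of time-varying matrices around their limit, bounds matrix powers through the Jordan form, and estimates the resulting double sums by comparing two spectral radii.

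Our contribution is a proof that needs none of these steps. The upper limits of attention and popularity satisfy the equilibrium equations as inequalities. Eliminating attention leaves a scalar inequality, in which the recommendation term cancels. The argument uses neither aperiodicity nor, for the model itself, the two lower bounds: it suffices that total quality and total initial attention be positive. This confirms what~\cite{CFR} suggested on the basis of simulations. We also cover the matrix recursion printed in~\cite{CFR}, which differs from the model by one time index, and there we keep the two original lower bounds.

The tools are classical. Squeezing a bounded trajectory between asymptotic bounds is a standard technique for monotone systems, used for instance in the small-gain theorem of Angeli and Sontag~\cite{AS}. Averaging inequalities in opinion dynamics are surveyed in~\cite{PCC}. We also need a known stability criterion for substochastic matrices~\cite{FRTI} and the observation of~\cite{CFR} that total attention evolves autonomously, both of which we prove again.

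Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} goes through the two degenerate cases of~\cite{CFR} and then the generic one, with the same theorem numbers. The proof of the main theorem consists of Proposition~\ref{prop:z} and Section~\ref{sec:all}, and is independent of the degenerate cases. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain consequences and closing comments.

\section{The model}\label{sec:model}
Let $\mathcal V$ be a set of $n$ users and $\mathcal I$ a finite set of influencers. The vector $x^{(i)}(t)$ lists the attention that the users pay to influencer $i$ at time $t=0,1,\dots$, starting from $x^{(i)}(0)\in[0,1]^n$. We write $\1$ for a vector of ones. Inequalities, upper limits and lower limits are taken entrywise.

\textit{Network, recommendations and quality:} The network is given by a row-stochastic matrix $P$, whose graph has an edge from $v$ to $w$ when $P_{vw}>0$. Influencer $i$ has quality $q^{(i)}\in[0,1]$. The three effects are weighted by nonnegative vectors with $\alpha+\beta+\gamma=\1$. Set
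\[
W=\operatorname{diag}(\alpha)P,\qquad \qt=\sum_{i}q^{(i)},\qquad z(t)=\sum_{i}x^{(i)}(t),\qquad Z(t)=\1^\top z(t),
\]
and assume throughout that $Z(0)>0$. The matrix $W$ is called $AP$ in~\cite{CFR}. Attention and popularity evolve by
\begin{equation}\label{eq:model}
x^{(i)}(t+1)=Wx^{(i)}(t)+\pi^{(i)}(t)\beta+q^{(i)}\gamma,
\qquad \pi^{(i)}(t)=\frac{\1^\top x^{(i)}(t)}{Z(t)}.
\end{equation}
Summing over $i$ gives
\begin{equation}\label{eq:z}
z(t+1)=Wz(t)+\beta+\qt\gamma.
\end{equation}
In each theorem below $\beta+\qt\gamma\ne0$, so $Z(t)$ remains positive. Popularity is a fraction of a total and each attention update is a convex combination. Hence the joint state $s^{(i)}(t)=(x^{(i)}(t)^\top,\pi^{(i)}(t))^\top$ stays in $[0,1]^{n+1}$.

\textit{The matrix recursion:} Theorems~2 and~3 of~\cite{CFR} are stated for
\begin{equation}\label{eq:joint}
s^{(i)}(t+1)=U(t)s^{(i)}(t)+q^{(i)}c(t),
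\end{equation}
with the same initial state, with $z(t)$ given by~\eqref{eq:z}, and with
\[
U(t)=\begin{bmatrix}W&\beta\\ \1^\top W/Z(t)&\1^\top\beta/Z(t)\end{bmatrix},
\qquad
c(t)=\begin{bmatrix}\gamma\\ \1^\top\gamma/Z(t)\end{bmatrix}.
\]
This is intended as a rewriting of~\eqref{eq:model}, but its last row divides $\1^\top x^{(i)}(t+1)$ by $Z(t)$ instead of $Z(t+1)$. Our proofs treat both versions at once. The hypotheses of~\cite{CFR} include $z(0)\ge\1$ and either $\qt\ge1$ or $\gamma=0$. In that case~\eqref{eq:z} gives $z(t)\ge\1$ by induction, so $Z(t)\ge n$ and the solution of~\eqref{eq:joint} also stays in $[0,1]^{n+1}$.

\section{Qualitative analysis}\label{sec:analysis}
One connectivity condition serves for all cases.

\begin{assumption}\label{ass:path}
From every node there is a path, possibly of length zero, to a node $w$ with $\alpha_w<1$.
\end{assumption}

The next statement is known; see \cite[Lemma~5]{FRTI} and \cite[Propositions~1 and~2]{CFR}.

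\begin{proposition}\label{prop:z}
Under Assumption~\ref{ass:path}, the inverse $R=(I-W)^{-1}$ exists, $R=\sum_{k\ge0}W^k\ge I$, and $z(t)\to z^\star:=R(\beta+\qt\gamma)$.
\end{proposition}
\begin{proof}
A shortest path from $v$ to the set $\{w:\alpha_w<1\}$ has length $k<n$, and all its nodes before the endpoint $w$ have $\alpha$ equal to $1$. Thus $(W^k)_{vw}>0$. Since $W\1=\alpha$, it follows that every entry of
\[
\1-W^n\1=\sum_{k=0}^{n-1}W^k(\1-\alpha)
\]
is positive. Hence $\|W^n\|_\infty<1$ and $\sum_kW^k$ converges to $(I-W)^{-1}$. By~\eqref{eq:z}, $z(t)-z^\star=W^t(z(0)-z^\star)\to0$.
\end{proof}

We write $Z^\star=\1^\top z^\star$, and we let $\widetilde U$ and $\widetilde c$ be $U(t)$ and $c(t)$ with $Z^\star$ in place of $Z(t)$.

\subsection{Limit behavior without network effects}
We recall this case with its argument from~\cite{CFR}, because the generic proof will imitate it.

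\begin{theorem}[Convergence -- No network]\label{thm:nonetwork}
If $\alpha=0$, $\gamma\ne0$ and $\qt>0$, then the solution of~\eqref{eq:model} satisfies $\pi^{(i)}(t)\to q^{(i)}/\qt$ and $x^{(i)}(t)\to(q^{(i)}/\qt)\beta+q^{(i)}\gamma$ for every $i$.
\end{theorem}
\begin{proof}
With $b=\1^\top\beta$ and $g=\1^\top\gamma>0$, summing~\eqref{eq:model} over the users gives
\begin{equation}\label{eq:scalar}
(b+\qt\,g)\,\pi^{(i)}(t+1)=b\,\pi^{(i)}(t)+q^{(i)}g.
\end{equation}
This is a contraction with fixed point $q^{(i)}/\qt$. The limit of $x^{(i)}$ follows from~\eqref{eq:model}.
\end{proof}

\subsection{Limit behavior without quality effects}
When $\gamma=0$ we have $\beta=(I-W)\1$. Under Assumption~\ref{ass:path}, therefore, $z^\star=\1$ and $\widetilde U$ is row stochastic. The following theorem is proved in Appendix~\ref{app:noquality}.

\begin{theorem}[Convergence -- No quality]\label{thm:noquality}
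Let Assumption~\ref{ass:path} hold, with $\gamma=0$ and $z(0)\ge\1$. For each of the dynamics~\eqref{eq:model} and~\eqref{eq:joint} there is a vector $\phi\in\mathbb R^{n+1}$, depending on $z(0)$ but not on $i$, such that $s^{(i)}(t)\to\phi^\top s^{(i)}(0)\,\1$. Moreover, $\widetilde U$ has a unique stationary distribution $\tilde\phi$, and
\[
\|\phi-\tilde\phi\|_1\le\|z(0)-\1\|_\infty.
\]
\end{theorem}

The corresponding bound in~\cite{CFR} is $\chi\|z(0)-\1\|_1\lambda_1\mathfrak p_n(\lambda_1)/(1-\lambda_1)^{n+1}$, where $\lambda_1$ is the spectral radius of $W$ and $\mathfrak p_n$ is a polynomial of degree $n$ with $\mathfrak p_n(0)=1$. It is derived there for $\lambda_1>0$, with a constant $\chi$ that depends on $W$. In that setting it follows from ours, with $\chi=1/\lambda_1$ and any such polynomial with nonnegative coefficients. For $\lambda_1=0$ it can fail (Remark~\ref{rem:nilpotent}).

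\subsection{Limit behavior with all effects}\label{sec:all}
With a network, popularity need not obey a scalar recursion such as~\eqref{eq:scalar}. Its upper limit, however, obeys the corresponding inequality.

\begin{theorem}[Convergence -- Generic case]\label{thm:main}
Let Assumption~\ref{ass:path} hold, with $\gamma\ne0$ and $\qt>0$. Then $I-\widetilde U$ is invertible and, for every $i\in\mathcal I$, the solution of~\eqref{eq:model} satisfies
\[
\lim_{t\to\infty}s^{(i)}(t)=\frac{q^{(i)}}{\qt}\begin{bmatrix}z^\star\\1\end{bmatrix}=q^{(i)}(I-\widetilde U)^{-1}\widetilde c.
\]
If moreover $\qt\ge1$ and $z(0)\ge\1$, the solution of~\eqref{eq:joint} has the same limit.
\end{theorem}

\begin{proof}
Fix $i$ and drop it from the notation. Put $b=\1^\top R\beta$ and $g=\1^\top R\gamma$. By Proposition~\ref{prop:z}, $g>0$ and $Z(t)\to Z^\star=b+\qt\,g>0$.

The state stays in $[0,1]^{n+1}$, so $\ox=\limsup x(t)$ and $\opi=\limsup\pi(t)$ are finite. All coefficients are nonnegative, so taking upper limits in~\eqref{eq:model}, or in~\eqref{eq:joint}, gives
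\begin{equation}\label{eq:limsup}
\ox\le W\ox+\opi\beta+q\gamma,\qquad Z^\star\opi\le\1^\top\ox.
\end{equation}
Since $R\ge0$, the first inequality implies $\ox\le R(\opi\beta+q\gamma)$. The second then yields
\begin{equation}\label{eq:key}
(b+\qt\,g)\,\opi\le b\,\opi+q\,g.
\end{equation}
Hence $\opi\le q/\qt$, and in turn $\ox\le(q/\qt)z^\star$. The lower limits satisfy all these inequalities reversed. Therefore $\pi(t)\to q/\qt$ and $x(t)\to(q/\qt)z^\star$.

Finally, the linear system $(I-\widetilde U)s=q\widetilde c$ is~\eqref{eq:limsup} with equalities. The limit solves it, and the same computation with equalities shows that it has no other solution in $\mathbb R^{n+1}$. So $I-\widetilde U$ is invertible and the limit is $q(I-\widetilde U)^{-1}\widetilde c$.
\end{proof}

This contains \cite[Theorem~3]{CFR} in full. That theorem assumes $\qt\ge1$, $z(0)\ge\1$, and a path from every node to an aperiodic node $w$ with $\gamma_w>0$. The last condition gives $\gamma\ne0$ and, since $\alpha_w\le1-\gamma_w$, Assumption~\ref{ass:path}.

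\section{Discussion}\label{sec:discussion}
Inequality~\eqref{eq:key} explains why quality prevails. In the long run, recommendations account for an amount $b$ of the total attention, and they share it out according to existing popularity. Quality accounts for the remaining amount $\qt\,g$, which is shared in proportion to the $q^{(i)}$. The first amount appears on both sides and cancels, so the second fixes the limit, however small it is.

One could also shorten the original proof along textbook lines, by proving that $\widetilde U$ is Schur stable, constructing a norm in which it contracts, and absorbing the errors $U(t)-\widetilde U$ and $c(t)-\widetilde c$. The cancellation in~\eqref{eq:key} replaces all three steps and evaluates the limit at the same time.

The same proof allows for personal preferences $q_v^{(i)}\in[0,1]$, an extension proposed in~\cite{CFR}. Keep Assumption~\ref{ass:path}, replace $q^{(i)}\gamma$ in~\eqref{eq:model} by the vector $f^{(i)}=(\gamma_vq_v^{(i)})_{v\in\mathcal V}$, and suppose that these vectors are not all zero. Let $h^\top=\1^\top R$ and $g_i=h^\top f^{(i)}$. Then $Z(t)\to b+\sum_jg_j$, and~\eqref{eq:key} becomes $(b+\sum_jg_j)\opi\le b\opi+g_i$. Together with its reverse for the lower limit, this gives
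\[
\lim_{t\to\infty}\pi^{(i)}(t)=\frac{\sum_vh_v\gamma_vq_v^{(i)}}{\sum_j\sum_vh_v\gamma_vq_v^{(j)}}.
\]
The weights $h_v\gamma_v$ are the analogue of the influence vector of Bressan et al.~\cite{Bressan}. In this regime, the network can affect limit popularity only if users disagree about quality.

The estimates in~\cite{CFR} also give an exponential rate, which is not part of the theorem and which upper limits do not detect. For~\eqref{eq:model}, under the hypotheses of Theorem~\ref{thm:main}, it can be recovered as follows. The vector $y=x^{(i)}-(q^{(i)}/\qt)z$ satisfies $y(t+1)=Wy(t)+\beta\,\1^\top y(t)/Z(t)$. Since $h^\top W=h^\top-\1^\top$,
\[
h^\top|y(t+1)|\le h^\top|y(t)|-\bigl(1-b/Z(t)\bigr)\|y(t)\|_1.
\]
Here $b/Z(t)\to b/Z^\star<1$ and $\|y\|_1\le h^\top|y|\le\|h\|_\infty\|y\|_1$. Thus $y(t)$ decays exponentially, as does $z(t)-z^\star$.

\section{Conclusion}\label{sec:conclusion}
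The main theorem of~\cite{CFR} follows from the convergence of total attention and a single scalar inequality. For the model~\eqref{eq:model}, the argument needs only Assumption~\ref{ass:path}, one quality-sensitive user, and positive total quality and initial attention. It does rely on recommendations being proportional to attention shares. Rules that favor leading influencers more than proportionally would destroy the cancellation and call for a separate analysis.

\appendix
\section{Proof of Theorem~\ref{thm:noquality}}\label{app:noquality}
Let $h^\top=\1^\top R$ and $H=h^\top\1$. Since $R\beta=\1$, we have $h^\top\beta=n$; also $h^\top W=h^\top-\1^\top$. For $t\ge1$, set $d(t)=Z(t)$ in the case of~\eqref{eq:model} and $d(t)=Z(t-1)$ in the case of~\eqref{eq:joint}. From $z(t)-\1=W^t(z(0)-\1)\ge0$ we get $d(t)\ge n$ and
\begin{equation}\label{eq:sum}
\sum_{t\ge1}(d(t)-n)\le h^\top(z(0)-\1)\le H\|z(0)-\1\|_\infty.
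\end{equation}
Every $s^{(i)}$ solves the linear recursion
\begin{equation}\label{eq:linear}
x(t+1)=Wx(t)+\pi(t)\beta,\qquad \pi(t+1)=\1^\top x(t+1)/d(t+1).
\end{equation}
Keep $d$ fixed and let $s$ be the solution of~\eqref{eq:linear} from an arbitrary $s(0)\in\mathbb R^{n+1}$. Because $d(t)\ge n$, we have $\|s(t)\|_\infty\le\|s(0)\|_\infty$. For $t\ge1$,
\begin{equation}\label{eq:increment}
h^\top x(t+1)-h^\top x(t)=(n-d(t))\,\pi(t).
\end{equation}
Define $\tilde\phi^\top=(h^\top W,\;n)/H$, so that $h^\top x(1)/H=\tilde\phi^\top s(0)$. By~\eqref{eq:sum} and~\eqref{eq:increment}, $h^\top x(t)/H$ converges to a number $L$ with
\begin{equation}\label{eq:L}
|L-\tilde\phi^\top s(0)|\le\|z(0)-\1\|_\infty\|s(0)\|_\infty.
\end{equation}

Taking upper limits in~\eqref{eq:linear} gives $\ox\le W\ox+\opi\beta$, hence $\ox\le\opi R\beta=\opi\1$. Choose times $t_k\to\infty$ with $\pi(t_k)\to\opi$. The entries of $x(t_k)$ have upper limits at most $\opi$, while their sum $d(t_k)\pi(t_k)$ tends to $n\opi$. So $x(t_k)\to\opi\1$, which shows that $L=\opi$ and $\limsup s(t)\le L\1$. Applying this also to the solution $-s$, we obtain $s(t)\to L\1$.

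The limit $L$ is linear in $s(0)$, say $L=\phi^\top s(0)$. Since $s(0)$ is arbitrary, \eqref{eq:L} gives $\|\phi-\tilde\phi\|_1\le\|z(0)-\1\|_\infty$. In the special case $z(0)=\1$, recursion~\eqref{eq:linear} is $s(t+1)=\widetilde Us(t)$ and $\phi=\tilde\phi$. Thus $\widetilde U^t\to\1\tilde\phi^\top$, and $\tilde\phi$ is the unique stationary distribution of $\widetilde U$. \qed

\begin{remark}\label{rem:nilpotent}
Let $n=2$, let both rows of $P$ equal $(0,1)$, and take $\alpha=(1,0)^\top$, $\gamma=0$ and $z(0)=(2,2)^\top$. The hypotheses of \cite[Theorem~2]{CFR} hold and $\lambda_1=0$, so the bound stated there would force $\phi=\tilde\phi$. However, $d(1)>2$ for both dynamics. Summing~\eqref{eq:increment} with $s(0)=\1$ then gives $\phi^\top\1<1=\tilde\phi^\top\1$.
\end{remark}

\end{document}
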